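# RE-WEIGHTING NETWORKS IN MULTI-OBJECTIVE META-LEARNING: A STAR-SHAPE CRITERION AND A TIGHT CUBE-ROOT BARRIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Treating every meta-training task as an objective requires one weight per task. SIMOL (Yu et al., 2023) produces these weights with a network, and is stated to reach $\epsilon$-Pareto stationarity in $O(\epsilon^{-8})$ iterations. We determine what this design can guarantee when gradients are exact and the network is globally optimized in every iteration. The method then converges on all smooth, Lipschitz, lower-bounded problems if and only if the closure of the network's set of normalized outputs is *star-shaped*. If it is, the rate is $O(\epsilon^{-2})$. If it is not, there is a nonconvex problem on which the iterates stay away from Pareto stationarity forever, and every task ends up worse than at initialization. Approximation power does not remove this failure. Among networks that approximate all weightings of $m\ge4$ tasks within $\ell_1$ error $\eta\le1/8$, the worst-case stationarity floor for $G$-Lipschitz losses is $\Theta(G\min\{\sqrt{m\eta},\eta^{1/3}\})$. Under rank conditions on the network, we also construct failures for full-batch SIMOL with gradient-trained weights.

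## 1 INTRODUCTION

Minimizing the average loss in meta-learning can favor some tasks at the expense of others. The multiple-gradient descent algorithm (MGDA) (Désidéri, 2012) avoids this by following the shortest convex combination of the task gradients. It finds an $\epsilon$-Pareto-stationary point in $O(\epsilon^{-2})$ iterations (Fliege et al., 2019). However, it needs a free weight for each task, and there can be millions of tasks.

Yu et al. (2023) address this with SIMOL, in which a re-weighting network is trained to make the combined gradient short. Their Theorem 4.2 states a rate of $O(\epsilon^{-8})$. One might expect larger batches, better training of the network, or a more expressive network to recover the rate of MGDA.

Existing analyses do not settle this. Known failures of stochastic MGDA come from sampling bias, and the methods that correct it use the whole simplex of weights (Fernando et al., 2023; Chen et al., 2023). Inexact methods impose accuracy criteria on the weight subproblem (Fan et al., 2026), which a fixed network may be unable to meet. The impossibility result of Letcher (2021) concerns games in which players control separate parameters. The closest work is Hu et al. (2026), who give a general *sufficient* alignment condition for convergence and apply it to convex restrictions such as capped MGDA. The outputs of a network, however, usually form a nonconvex set.

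This paper gives a necessary and sufficient condition for every compact set of weights. We prove the following. (i) With exact gradients and a globally optimized network, convergence on all smooth, Lipschitz, lower-bounded problems is equivalent to star-shapedness. (ii) In the same setting, we find the worst-case cost of approximation error $\eta\le 1/8$ up to absolute constants, for all $m\ge4$. With many tasks, accuracy $\epsilon$ requires $\eta=O((\epsilon/G)^3)$. (iii) Under rank conditions, gradient training fails too, however slowly the model moves relative to the network. This includes a strongly concave network, as assumed by Yu et al. (2023). These are lower bounds for learned re-weighting. They do not apply to every algorithm, since descent with fixed weights always approaches Pareto stationarity.

## 2 BACKGROUND

**Multi-Objective Optimization.** Let $f=(f_1,\dots,f_m)$ be the task losses on $\mathbb R^n$, and let $J(w)$ have rows $\nabla f_\tau(w)^\top$. Write $\Delta$ for the probability simplex, $e_\tau$ for its vertices, and $\mathbf 1$ for the all-ones vector. Unmarked norms are Euclidean or spectral. The class $\mathcal P(G,L)$ contains the problems whose losses are $G$-Lipschitz, have $L$-Lipschitz gradients, and are bounded below. Put $D_0=\max_\tau(f_\tau(w^0)-\inf f_\tau)$.

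**Definition 2.1.** *(Pareto stationarity) A point $w$ is $\epsilon$-Pareto-stationary if $\operatorname{gap}(w):=\min_{r\in\Delta}\|J(w)^\top r\|\le\epsilon$.*

**Re-weighting Networks.** Let $r(\theta)\in\mathbb R^m_{\ge0}$ collect the network's outputs, divided by $m$. Up to sign and scale, objective (13) of Yu et al. (2023) is

$$\Psi(\theta;w)=\tfrac12\|J(w)^\top r(\theta)\|^2+\tfrac\lambda2(\mathbf 1^\top r(\theta)-1)^2,\qquad\lambda>0.\tag{1}$$

With a full batch, SIMOL is

$$w^{s+1}=w^s-\beta_sJ(w^s)^\top r(\theta^s),\qquad\theta^{s+1}=\theta^s-\beta'_s\nabla_\theta\Psi(\theta^s;w^{s+1}).\tag{2}$$

Let $R\subseteq\Delta$ be the closure of the set of normalized outputs $r(\theta)/\mathbf 1^\top r(\theta)$. We call the following method *exact re-weighting*:

$$r^s\in\arg\min_{r\in R}\|J(w^s)^\top r\|^2,\qquad w^{s+1}=w^s-\beta_sJ(w^s)^\top r^s.\tag{3}$$

Global minimization of (1) gives (3) if the outputs are normalized. It also does so if they can be freely rescaled, as with SIMOL's squared last layer. Indeed, for $r\in\Delta$ and $q=\|J^\top r\|^2$, the best multiple of $r$ is $\lambda r/(\lambda+q)$. Its value $\lambda q/(2(\lambda+q))$ increases with $q$, and the multiplier can be absorbed into $\beta_s$. From now on, $R$ is any nonempty compact subset of $\Delta$.

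**Definition 2.2.** *(Star-shaped set) The kernel $\ker R$ consists of the points $a$ such that the segment $[a,r]$ lies in $R$ for all $r\in R$. The set $R$ is star-shaped if $\ker R\ne\emptyset$.*

**Definition 2.3.** *(Trap) The set $R$ is $\epsilon$-trapped if, for all $G,L,\bar\beta,H>0$, there are a problem in $\mathcal P(G,L)$ and a nonempty open set of initial points from which every run of (3) with $0<\beta_s\le\bar\beta$ satisfies:*

*(a) $\operatorname{gap}(w^s)\ge\epsilon G$ for all $s$;*

*(b) if $\sum_s\beta_s=\infty$, then $f_\tau(w^s)\ge f_\tau(w^0)+H$ for every $\tau$ and all large $s$.*

Thus one problem defeats all tie-breaking rules and all learning-rate schedules below $\bar\beta$, including adaptive ones. The range of its losses may depend on $R,G,L,\bar\beta$ and $H$.

## 3 TRAPS FOR RE-WEIGHTING NETWORKS

### 3.1 RESPONSE PAIRS

The weights in (3) depend only on the Gram matrix $Q=JJ^\top$. To first order, one step changes the loss vector by $-\beta_sQr^s$. We call $(Q,r)$ a *response pair* if

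$$Q\succeq0,\qquad r\in\arg\min_{x\in R}x^\top Qx,\qquad r^\top Qr>0.$$

Write $\sigma(Q)=\min_{x\in\Delta}(x^\top Qx)^{1/2}$. The next lemma identifies the combinations of losses that no response increases. Its sliding-ball argument is the one behind Krasnosel'skii's (1946) theorem on star-shaped sets. Proofs are collected in Appendix A.

**Lemma 3.1.** *If $a\in\ker R$, then $a^\top Qr\ge r^\top Qr$ for all response pairs. Conversely, if $a\in\mathbb R^m\setminus\{0\}$ satisfies $a^\top Qr\ge0$ for all response pairs, then $a$ is a positive multiple of a point of $\ker R$.*

When the kernel is empty, suitable responses can therefore be combined to move the loss vector in any direction. It remains to make one fixed problem present these responses forever.

### 3.2 A LOSS LANDSCAPE WITH A CLOCK

We build a manifold with coordinates $z=(y,\phi)$, where $y$ is the loss vector and $\phi\in\mathbb T=\mathbb R/\mathbb Z$ is a clock. Descent on any task advances the clock at the same speed, so no choice of weights can stop it. The clock selects the Gram matrix.

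We place the manifold in Euclidean space with Nash's (1956) theorem: *every compact $C^\infty$ Riemannian $k$-manifold has a $C^\infty$ isometric embedding in $\mathbb R^{k(3k+11)/2}$.* Tao (2017) uses this theorem in a similar spirit to realize flows in potential wells. Stabilization by periodic feedback is a classical idea in control (Coron, 1992).

Let $B=\{y\in\mathbb R^m:\|y\|\le6\sqrt m\}$.

**Lemma 3.2.** *Let $A(y,\phi)\succ0$ and $h(y,\phi)\in\mathbb R$ be $C^\infty$ on $\mathbb R^m\times\mathbb T$. Suppose that $A\preceq K(I+\mathbf 1\mathbf 1^\top)$ on $B\times\mathbb T$, and that $\int_{\mathbb T}h(y,\phi)\,d\phi>0$ for all $y\in B$ with $\|y\|\ge1$. Then there are*

- *a compactly supported $C^\infty$ map $F:\mathbb R^n\to\mathbb R^m$, with $n=O(m^2)$, whose components are $C(1+\sqrt K)$-Lipschitz for an absolute constant $C$;*
- *an open set $N\subset\mathbb R^n$, a map $z=(y,\phi):N\to B\times\mathbb T$, and a constant $C_1$,*

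*with the following property. For every $\xi>0$, there are $\zeta>0$ and a nonempty open set $W\subset N$ on which $|\phi|<\xi$. Consider any sequence*

$$w^0\in W,\quad w^{s+1}=w^s-\beta_sJ_s^\top r^s,\quad r^s\in\Delta,\quad0<\beta_s\le\zeta,\quad\|J_s-DF(w^s)\|\le\zeta,$$

*and write $z_s=(y_s,\phi_s)=z(w^s)$. If*

$$y_s^\top A(z_s)r^s\ge h(z_s)\tag{4}$$

*for all $s<S$, then $w^s\in N$ and $\|J_sJ_s^\top-A(z_s)\|\le\xi$ for $s\le S$, and $\operatorname{dist}(z_{s+1},z_s)\le C_1\beta_s$ for $s<S$. If (4) always holds and $\sum_s\beta_s=\infty$, then $F_\tau(w^s)\ge F_\tau(w^0)+1$ for every $\tau$ and all large $s$.*

Vectors *positively span* $\mathbb R^m$ if their nonnegative combinations fill $\mathbb R^m$.

**Proposition 3.3.** *Let $(Q_i,r_i)$ be finitely many response pairs with $Q_i\preceq4(I+\mathbf 1\mathbf 1^\top)$. If the vectors $Q_ir_i$ positively span $\mathbb R^m$, then $R$ is $\epsilon$-trapped for some $\epsilon>0$ with $\epsilon\ge c\min_i\sigma(Q_i)$, where $c>0$ is an absolute constant.*

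## 4 CONVERGENCE ANALYSIS

**Theorem 4.1.** *Let $R\subseteq\Delta$ be nonempty and compact, and consider exact re-weighting (3).*

*(i) If $a\in\ker R$, then on every problem in $\mathcal P(G,L)$, with $\beta_s\le1/L$, the sequence $a^\top f(w^s)$ is nonincreasing and $\sum_s\beta_s\operatorname{gap}(w^s)^2\le2D_0$.*

*(ii) If $R$ is not star-shaped, it is $\epsilon$-trapped for some $\epsilon>0$ that depends only on $R$.*

*(iii) If $a\in\Delta\setminus\ker R$, then for all $G,L,H>0$ there is a problem in $\mathcal P(G,L)$ on which a run with $\beta_s=1/L$ increases $a^\top f$ by at least $H$.*

With $\beta_s=1/L$, part (i) gives $O(LD_0/\epsilon^2)$ iterations, the optimal order for a single smooth objective (Carmon et al., 2020). Given Lemma 3.1, this part is an instance of the alignment condition of Hu et al. (2026). The main new statement is the converse (ii).

The trap cannot be built from $\mu$-strongly convex losses. In that case a step with $\beta_s\le1/L$ contracts the gradient of $(r^s)^\top f$ by a factor $1-\beta_s\mu$, and re-optimizing the weights only shortens it further.

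Part (iii) limits how well a small network can prevent compromising. Call a task *protected* if (3) with $\beta_s=1/L$ never increases its loss on any problem in $\mathcal P(G,L)$.

**Corollary 4.1.1.** *If $R$ is a Lipschitz image of a compact subset of $\mathbb R^p$, at most $p+1$ tasks are protected.*

Next, we consider expressive networks. Call $R$ *$\eta$-dense* if every point of $\Delta$ is within $\ell_1$ distance $\eta$ of $R$, and define

$$\Phi(m,\eta)=\min\{\sqrt{m\eta},\ \eta^{1/3}\}.$$

**Theorem 4.2.** *Let $m\ge4$ and $0<\eta\le1/8$.*

*(i) If $R$ is $\eta$-dense, then on every problem in $\mathcal P(G,L)$, method (3) with $\beta_s=1/(2L)$ satisfies*

$$\min_{s<S}\operatorname{gap}(w^s)\le\max\Big\{6G\,\Phi(m,\eta),\ \sqrt{8LD_0/S}\Big\}.$$

*(ii) There is an $\eta$-dense set $R$ that is $c\,\Phi(m,\eta)$-trapped, where $c>0$ is an absolute constant. It is the image of $\Delta$ under a continuous piecewise-affine map that moves each point by at most $\eta$ in $\ell_1$.*

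The cube root applies once $m\ge\eta^{-1/3}$. With many tasks, lowering the worst-case floor by a factor of ten thus requires an approximation error on the order of a thousand times smaller.

**Corollary 4.2.1.** *The traps in Theorems 4.1(ii) and 4.2(ii) can be chosen to accommodate any one of the following.*

*(a) The minimization in (3) is solved only to a sufficiently small fixed additive tolerance.*

*(b) The losses are MAML objectives (Finn et al., 2017), $f_\tau(w)=\mathcal L_\tau(w-\alpha\nabla\mathcal L_\tau(w))$, for any prescribed $\alpha>0$.*

*(c) The update of $w$ contains martingale-difference noise $\beta_s\varepsilon_s$ with $\sum_s\mathbb E\|\beta_s\varepsilon_s\|^2\le V$, for a prescribed $V<\infty$. The conclusions then hold with any prescribed probability less than one.*

Finally, we turn to the gradient-trained method (2). Let $T_\theta$ be the span of $r(\theta)$ and the columns of its Jacobian $Dr(\theta)$.

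**Theorem 4.3.** *Let $U\subseteq\mathbb R^p$ be open and connected, and let $r:U\to\mathbb R^m_{>0}$ be $C^\infty$ with $\operatorname{rank}Dr=p$. Assume that $\bigcap_{\theta\in U}T_\theta=\{0\}$, and that one of the following holds throughout $U$:*

*(A) $r\notin\operatorname{range}Dr$; or (B) $r\in\operatorname{range}Dr$ and $\mathbf 1^\top r<1$.*

*For every $\bar\theta\in U$ and $\lambda>0$, there are $\epsilon,G,\bar\beta'>0$ with the following property. For all $L,\Gamma,H>0$, there is a problem in $\mathcal P(G,L)$ on which (2) satisfies $\operatorname{gap}(w^s)\ge\epsilon$ for all $s$. This holds for all $w^0$ in a nonempty open set, all $\theta^0$ near $\bar\theta$, and all positive learning rates with $\beta'_s\le\bar\beta'$ and $\beta_s\le\Gamma\beta'_s$. If $\sum_s\beta_s=\infty$, every loss eventually stays at least $H$ above its initial value.*

Normalized networks satisfy (A), while (B) covers rescalable ones. The same problem works for all smaller ratios $\beta_s/\beta'_s$, so separating the two time scales does not help.

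## 5 EXAMPLES

### 5.1 SQUARED OUTPUT LAYERS

SIMOL makes its weights nonnegative by squaring the output of a ReLU network. Two versions of this design are not star-shaped.

**Proposition 5.1.** *Let task $\tau$ have descriptor $x_\tau$ and weight $g_\theta(x_\tau)^2$. The set $R$ is not star-shaped in either of these cases.*

*(i) $g_\theta(x)=\theta^\top x$ on $\mathbb R^p$, with $p\ge2$, and the matrices $x_\tau x_\tau^\top$ span the symmetric matrices.*

*(ii) The descriptors are distinct scalars, $g_\theta$ has one hidden layer of $k-1\ge1$ ReLU units and an affine skip connection, and $m\ge3k^3$.*

Case (i) corresponds to training the last layer on generic frozen features, with $m\ge p(p+1)/2$.

### 5.2 A STRONGLY CONCAVE NETWORK

Take three tasks, $|\theta|<1/4$, and

$$r(\theta)=\tfrac13\big(1+\theta-\theta^2,\ 1-\theta-\theta^2,\ 1-2\theta^2\big).$$

The coefficient vectors of $1,\theta,\theta^2$ form a basis of $\mathbb R^3$. In this basis, $r=(1,\theta,\theta^2)$ and $r'=(0,1,2\theta)$. Hence (A) holds, and $T_\theta=\{x:\theta^2x_1-2\theta x_2+x_3=0\}$. These planes intersect only in zero, so Theorem 4.3 applies.

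Each weight is strongly concave, the parameter domain is convex and bounded, and full-batch gradients have no bias or variance. The losses are $L$-smooth with $L$ as small as desired. Thus assumptions (i)–(iii) of Theorem 4.2 in Yu et al. (2023) do not by themselves imply convergence, for any fixed pair of sufficiently small learning rates.

### 5.3 A ONE-PARAMETER REPAIR

Given any normalized network, add a gate $t\in[0,1]$ and output $(1-t)\mathbf 1/m+t\,r(\theta)$. The new weight set contains the old one, and its kernel contains $\mathbf 1/m$. By Theorem 4.1(i), exact re-weighting over $(t,\theta)$ never increases the average loss and has rate $O(\epsilon^{-2})$, whatever the approximation error.

## 6 CONCLUSION

For a globally optimized re-weighting network, worst-case convergence on smooth nonconvex problems is decided by whether its weight set is star-shaped. Star-shaped sets attain the rate of MGDA, and every other set admits a stable trap in which all tasks get worse. Approximation error $\eta$ alone guarantees accuracy of order $G\min\{\sqrt{m\eta},\eta^{1/3}\}$, and no better. For gradient-trained networks we gave a sufficient condition for failure. A full characterization in that setting, including networks with redundant parameters, is not proved here.

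## REFERENCES

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

L. Chen, H. Fernando, Y. Ying, and T. Chen. Three-way trade-off in multi-objective learning: Optimization, generalization and conflict-avoidance. *NeurIPS*, 2023.

J.-M. Coron. Global asymptotic stabilization for controllable systems without drift. *Mathematics of Control, Signals and Systems*, 1992.

J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique*, 2012.

Z. Fan, L. Tang, and X. Yang. An inexact proximal gradient method for composite multiobjective optimization with absolute and relative stopping criteria. arXiv:2611.22361, 2026.

H. Fernando, H. Shen, M. Liu, S. Chaudhury, K. Murugesan, and T. Chen. Mitigating gradient bias in multi-objective learning: A provably convergent stochastic approach. *ICLR*, 2023.

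C. Finn, P. Abbeel, and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.

J. Fliege, A. I. F. Vaz, and L. N. Vicente. Complexity of gradient descent for multiobjective optimization. *Optimization Methods and Software*, 2019.

Z. Hu, K. Ho, and Y. Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.

M. A. Krasnosel'skii. Sur un critère pour qu'un domaine soit étoilé. *Matematicheskii Sbornik*, 1946.

A. Letcher. On the impossibility of global convergence in multi-loss optimization. *ICLR*, 2021.

J. Nash. The imbedding problem for Riemannian manifolds. *Annals of Mathematics*, 1956.

T. Tao. On the universality of potential well dynamics. *Dynamics of Partial Differential Equations*, 2017.

R. Yu, W. Chen, X. Wang, and J. T. Kwok. Enhancing meta learning via multi-objective soft improvement functions. *ICLR*, 2023.

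## A PROOFS

For $o\in\Delta$, let $P_o=I-o\mathbf 1^\top$, so that $P_ox=x-o$ for $x\in\Delta$. Given a response pair $(Q,r)$ and $\delta>0$, its *regularization* is $Q'=Q+\delta P_r^\top P_r$. It satisfies

$$Q'r=Qr,\qquad x^\top Q'x\ge r^\top Q'r+\delta\|x-r\|^2\quad(x\in R).\tag{5}$$

Moreover, $Q'\succ0$, because the null space of $P_r$ is spanned by $r$ and $r^\top Qr>0$.

### A.1 PROOF OF LEMMA 3.1

If $a\in\ker R$, then $r$ minimizes $x^\top Qx$ on $[r,a]$. Hence $(a-r)^\top Qr\ge0$.

For the converse, take $Q=gg^\top$ with all entries of $g$ positive. Then $Qr$ is a positive multiple of $g$, so $a^\top g\ge0$. It follows that $a\ge0$, and we may rescale so that $a\in\Delta$.

Suppose $a\notin\ker R$. Then there are $r_0\in R$ and $b\in[r_0,a]\setminus R$. Let $\rho=\operatorname{dist}(b,R)/2>0$. Moving from $b$ toward $r_0$, let $c$ be the first point at distance $\rho$ from $R$. Choose $r\in R$ with $\|c-r\|=\rho$. Every point of $[c,b]$ is at distance at least $\rho$ from $r$, so $(b-c)^\top(c-r)\ge0$. Since $a-c$ is a positive multiple of $b-c$, we also have $(a-c)^\top(c-r)\ge0$.

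Put $o=(c+r)/2$ and $Q=P_o^\top P_o$. The open ball of radius $\rho/2$ about $o$ lies in the open ball of radius $\rho$ about $c$, which misses $R$. Thus $r$ is a nearest point of $R$ to $o$, and $(Q,r)$ is a response pair. But

$$a^\top Qr=(a-o)^\top(r-o)=-\tfrac12(a-c)^\top(c-r)-\tfrac14\rho^2<0,$$

a contradiction. $\square$

### A.2 PROOF OF LEMMA 3.2

**Clock speed.** Define

$$\bar h(y)=\int_{\mathbb T}h(y,\phi)\,d\phi,\qquad u(y,\phi)=\int_0^\phi\big(h(y,t)-\bar h(y)\big)\,dt.$$

The function $u$ is smooth and periodic in $\phi$. Let $c_0>0$ be the minimum of $\bar h$ on $\{y\in B:\|y\|\ge1\}$. Fix $\omega$ so large that, on $B\times\mathbb T$ and for all $r\in\Delta$,

$$|u|/\omega\le1/4,\qquad|(\nabla_yu)^\top Ar|/\omega\le c_0/4.\tag{6}$$

**Manifold.** For a large constant $c'$, the matrix

$$\Sigma(z)=\begin{pmatrix}A(z)&-\omega\mathbf 1\\-\omega\mathbf 1^\top&c'\end{pmatrix}$$

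is positive definite on $B\times\mathbb T$. Let $g=\Sigma^{-1}$, viewed as a Riemannian metric. Restricting $p$ to have last coordinate zero in the identity $\dot z^\top\Sigma^{-1}\dot z=\max_p(2p^\top\dot z-p^\top\Sigma p)$ gives $g\succeq dy^\top A^{-1}dy$. With $\bar A=2K(I+\mathbf 1\mathbf 1^\top)$, we therefore have

$$g':=g-dy^\top\bar A^{-1}dy\succeq g/2\succ0.$$

Regard $B\times\mathbb T$ as a subset of a large $(m+1)$-dimensional torus. By a partition of unity, extend $g'$ to a Riemannian metric on the torus, and $y$ to a smooth map into $\mathbb R^m$. Let $\iota$ be a Nash embedding for $g'$. The map $(\bar A^{-1/2}y,\iota)$ embeds the torus as a submanifold $M\subset\mathbb R^n$, and induces the metric $g$ on $B\times\mathbb T$. On $M$, the function $y_\tau$ agrees with a linear function $\ell_\tau$ whose gradient has norm $\bar A_{\tau\tau}^{1/2}=2\sqrt K$.

**Losses.** Choose $\delta_0\le1$ so that the nearest-point projection $\pi$ onto $M$ is smooth, with $\|D\pi\|\le2$, within distance $\delta_0$ of $M$. Put $E(w)=\frac12\|w-\pi(w)\|^2$, so that $\nabla E=w-\pi(w)$. Let $\chi$ be a smooth cutoff that equals one within distance $\delta_0/2$ of $M$, is supported within distance $\delta_0$, and has $\|\nabla\chi\|\le4/\delta_0$. Set

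$$F_\tau=\ell_\tau+\chi\cdot(\ell_\tau\circ\pi-\ell_\tau+E).$$

On the support of $\chi$, the bracket has size at most $(2\sqrt K+1)\delta_0$ and gradient norm at most $6\sqrt K+1$. So $F_\tau$ is $O(1+\sqrt K)$-Lipschitz. Multiplying by a cutoff at a sufficiently large radius gives compact support and changes this bound by only an absolute factor.

Let $N$ consist of the points at distance less than $\delta_0/2$ from $M$ that project into the interior of $B\times\mathbb T$. Extend $y$ and $\phi$ to $N$ by composing with $\pi$. On $N$ we have $F_\tau=y_\tau+E$. Since $y$ and $\phi$ are constant along normal segments, their gradients are orthogonal to $\nabla E$. On $M\cap N$, these gradients are the Riemannian gradients, so their Gram matrix is $\Sigma$.

**One step.** Let $\zeta\le\delta\ll\delta_0$. Suppose that

$$w^s\in N,\qquad\operatorname{dist}(w^s,M)\le\delta,\qquad\|y_s\|\le5\sqrt m.\tag{7}$$

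For small $\zeta$, the next step stays in $N$. Taylor expansion and $\mathbf 1^\top r^s=1$ give

$$\begin{aligned}J_sJ_s^\top&=A(z_s)+O(\delta),&y_{s+1}&=y_s-\beta_sA(z_s)r^s+O(\beta_s\delta),\\ \phi_{s+1}&=\phi_s+\beta_s\omega+O(\beta_s\delta),\qquad&E(w^{s+1})&=(1-2\beta_s)E(w^s)+O(\beta_s\zeta).\end{aligned}\tag{8}$$

The implied constants depend on the construction, but not on $\delta,\zeta$ or $\xi$. Let $V_s=\frac12\|y_s\|^2+u(z_s)/\omega$. By (4), (6) and (8),

$$\begin{aligned}V_{s+1}-V_s&=\beta_s\big[-y_s^\top Ar^s+h-\bar h-(\nabla_yu)^\top Ar^s/\omega+O(\delta)\big]\\&\le\beta_s\big[-\bar h(y_s)+c_0/4+O(\delta)\big].\end{aligned}$$

Choose $\delta$ so that this last error is at most $c_0/4$ and the Gram matrix error in (8) is at most $\xi$. Then choose $\zeta\ll\delta^2$, so that (8) preserves $E\le\delta^2/2$.

If $\|y_s\|\ge1$, then $V$ decreases by at least $c_0\beta_s/2$. If $\|y_s\|<1$, then $V_s\le3/4$, and $V_{s+1}\le1$ for small $\zeta$. In both cases,

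$$V_{s+1}\le\max\{V_s-c_0\beta_s/2,\ 1\}.\tag{9}$$

**Induction.** Take

$$W=\{w\in N:\operatorname{dist}(w,M)<\delta,\ |\phi|<\xi,\ \|y+4\cdot\mathbf 1\|<1/2\}.$$

Then $V_0>1$, so (9) gives $V_s\le V_0$. By (6), $\|y_s\|^2\le\|y_0\|^2+1\le25m$. Thus (7) persists as long as (4) holds, and (8) gives the stated estimates.

If $\sum_s\beta_s=\infty$, then (9) gives $V_s\le1$ for all large $s$. For these $s$ we have $F_\tau(w^s)\ge-\sqrt{5/2}>-2$, whereas $F_\tau(w^0)\le-3$. $\square$

### A.3 PROOF OF PROPOSITION 3.3

Regularize the pairs with a small $\delta$. We may then assume (5) and $0\prec Q_i\preceq5(I+\mathbf 1\mathbf 1^\top)$. Put $v_i=Q_ir_i$ and $\epsilon_1=\min_i\sigma(Q_i)>0$. Regularization does not decrease $\epsilon_1$.

Since $-\sum_iv_i$ is a nonnegative combination of the $v_i$, there are $p_i>0$ with $\sum_ip_i=1$ and $\sum_ip_iv_i=0$. Define $\gamma_i(y)=(3+\tanh(y^\top v_i))/4\in[1/2,1]$. The $v_i$ span $\mathbb R^m$, so for some $c_1>0$,

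$$\sum_ip_i\gamma_i(y)\,y^\top v_i=\tfrac14\sum_ip_i\,(y^\top v_i)\tanh(y^\top v_i)\ge c_1\qquad(y\in B,\ \|y\|\ge1).\tag{10}$$

Divide $\mathbb T$ into arcs of lengths $p_i$. Choose smooth $\psi_i:\mathbb T\to[0,1]$ supported in the interior of arc $i$. Choose a smooth partition of unity $(\chi_i)$ with $\chi_i=1$ on the support of $\psi_i$. Let $C_2$ bound $|y^\top Q_ir|$ over all $i$, $y\in B$ and $r\in\Delta$. Set

$$A=\sum_i\chi_i(\phi)\gamma_i(y)Q_i,\qquad h=\sum_i\psi_i(\phi)\Big(\gamma_i(y)y^\top v_i-\frac{c_1}2\Big)-C_2\Big(1-\sum_i\psi_i(\phi)\Big).$$

Take each $\int\psi_i$ close enough to $p_i$. By (10), Lemma 3.2 then applies with $K=5$.

We verify (4) by induction along any run of (3) on $F$ that starts in $W$ and has steps at most $\zeta$. The bound $y_s^\top Ar^s\ge-C_2$ always holds, and suffices if all $\psi_i(\phi_s)$ vanish. If $\psi_i(\phi_s)>0$, then $\|J_sJ_s^\top-\gamma_i(y_s)Q_i\|\le\xi$. Even if $r^s$ is optimal only to within $\xi$, (5) gives $\|r^s-r_i\|^2\le6\xi/\delta$. For small $\xi$, this implies

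$$y_s^\top Ar^s\ge\gamma_i(y_s)y_s^\top v_i-c_1/2.$$

Averaging this bound and the bound $-C_2$, with weights $\psi_i$ and $1-\psi_i$, proves (4). Also $\sigma(A)^2\ge\epsilon_1^2/2$. Taking $\xi\le\epsilon_1^2/4$ therefore keeps the gap at least $\epsilon_1/2$.

Finally, let $C_3$ be the absolute Lipschitz bound for the components of $F$. Put

$$f(w)=\kappa bF(w/b),\qquad\kappa=G/(2C_3).\tag{11}$$

The points $w^s/b$ follow (3) on $F$ with learning rates $\kappa\beta_s/b$. For large $b$, these are at most $\zeta$, the problem $f$ lies in $\mathcal P(G,L)$, and $\kappa b\ge2H$. Hence $R$ is $\epsilon_1/(4C_3)$-trapped. $\square$

### A.4 PROOFS OF THEOREM 4.1 AND COROLLARY 4.1.1

(i) Let $d^s=J(w^s)^\top r^s$. Lemma 3.1 gives $a^\top J(w^s)d^s\ge\|d^s\|^2$, which also holds trivially when $d^s=0$. By smoothness,

$$a^\top f(w^{s+1})\le a^\top f(w^s)-\tfrac12\beta_s\|d^s\|^2.$$

Sum over $s$ and use $\operatorname{gap}(w^s)\le\|d^s\|$.

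(ii) By Lemma 3.1, every unit vector $a$ has a response pair with $a^\top Qr<0$. By compactness of the sphere, finitely many pairs serve all $a$. Their vectors $Q_ir_i$ lie in no closed half-space through the origin, so they positively span $\mathbb R^m$. Scale the $Q_i$ down and apply Proposition 3.3.

(iii) Take a regularized response pair with $a^\top Qr<0$. Let $F$ be smooth, compactly supported, and equal to $Q^{1/2}x$ on the unit ball. Put $f(w)=\kappa bF(w/b)$, with $\kappa$ small and $b$ large, and start at zero. While $\|w^s\|<b$, (5) forces $r^s=r$. So the run follows a straight line, with a step length independent of $b$, and $a^\top f$ increases by $\kappa^2|a^\top Qr|/L$ per step. For large $b$, the total increase exceeds $H$.

For the corollary, (i) and (iii) show that task $\tau$ is protected exactly when $e_\tau\in\ker R$. By induction on the number of points, $R$ contains the convex hull of any finite subset of its kernel. Thus $p+2$ protected tasks would put a $(p+1)$-dimensional simplex inside $R$. But $R$ has Hausdorff dimension at most $p$. $\square$

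### A.5 PROOF OF THEOREM 4.2

Write $\Phi=\Phi(m,\eta)$. Note that $\eta\le\Phi^2\le1/4$.

**Upper bound.** Fix an iteration with weights $r$, and put

$$q=\|J^\top r\|^2,\qquad v=JJ^\top r,\qquad z=v-q\mathbf 1.$$

If $\mathbf 1^\top v/m\ge q/2$, smoothness shows that the average loss decreases by at least $q/(8L)$. If this happens in all $S$ iterations, one of them has $q\le8LD_0/S$.

Otherwise, consider an iteration with $\mathbf 1^\top z/m<-q/2$. Let $\mu=-\min_\tau z_\tau$ and $\Omega=\max_\tau z_\tau-\min_\tau z_\tau$. Then $q<2\mu$. Since $\mathbf 1^\top z<0$ and $|v_\tau|\le G\sqrt q\le G^2$,

$$\Omega\le m\mu,\qquad\Omega\le2G\sqrt{2\mu},\qquad\mu\le2G^2.\tag{12}$$

Choose $\tau$ with $z_\tau=-\mu$, and let $t=\mu/(8G^2)\le1$. By density, $R$ contains a point $r'=r+t(e_\tau-r)+e$ with $\|e\|_1\le\eta$ and $\mathbf 1^\top e=0$. Optimality of $r$ and $z^\top r=0$ give

$$0\le2z^\top(r'-r)+\|J^\top(r'-r)\|^2\le-2t\mu+\eta\Omega+8G^2t^2+2G^2\eta^2.$$

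Therefore $\mu^2\le8G^2\eta\Omega+16G^4\eta^2$. So either $\mu\le6G^2\eta$, or $\mu^2\le16G^2\eta\Omega$. In the second case, (12) gives both $\mu\le16G^2m\eta$ and $\mu\le2^{11/3}G^2\eta^{2/3}$. In either case $\mu\le16G^2\Phi^2$, and the gap is at most $\sqrt q\le6G\Phi$.

**Lower bound.** Read indices modulo $m$. Let $R$ be the image of $\Delta$ under

$$x\mapsto x+\sum_i\rho(x_i)(e_{i+1}-e_i),\qquad\rho(a)=\max\big\{0,\ \min\{\eta/2,\ 1-a,\ a-1/2\}\big\}.$$

At most one summand is nonzero. So the map sends $\Delta$ into itself, moves points by at most $\eta$ in $\ell_1$, and fixes the vertices. We claim that

$$r\in R,\ r_i>3/4\quad\Longrightarrow\quad r_{i+1}\ge\tfrac12\min\{\eta,\ 1-r_i\}.\tag{13}$$

Indeed, a preimage $x$ has $x_i>3/4-\eta/2\ge1/2+\eta/2$. Hence $r_{i+1}\ge\rho(x_i)=\min\{\eta/2,1-x_i\}$. When the minimum equals $1-x_i$, we have $1-r_i=2\rho(x_i)$. This proves (13).

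Set

$$\epsilon=\Phi/16,\qquad t=8\epsilon^2,\qquad\nu=\max\{2t,\ t^2/\eta\}.$$

From $m\ge4$ and $\Phi^2\le m\eta$ we get $\nu\le tm/2$. From $\Phi\le1$ and $\Phi^3\le\eta$ we get $\nu\le\epsilon$. Define

$$g_i=\epsilon\mathbf 1+(\nu/\epsilon)e_{i+1},\qquad b_i=e_i-(1-t)\mathbf 1,\qquad Q_i=g_ig_i^\top+b_ib_i^\top.$$

Then $\sigma(Q_i)\ge\epsilon$ and $Q_i\preceq4(I+\mathbf 1\mathbf 1^\top)$. For $r\in R$ and $u=1-r_i$,

$$r^\top Q_ir-e_i^\top Q_ie_i\ge2\nu r_{i+1}-u(2t-u).$$

The right side is nonnegative if $u\ge2t$. If $u<2t$, then $r_i>3/4$, and (13) gives

$$2\nu r_{i+1}\ge\min\{t^2,2tu\}\ge u(2t-u).$$

Thus $(Q_i,e_i)$ is a response pair. Since $Q_ie_i=\epsilon g_i+tb_i$,

$$\sum_iQ_ie_i=\big[m(\epsilon^2-t+t^2)+\nu+t\big]\mathbf 1.$$

The bracket is at most $mt(\frac18-1+\frac1{32}+\frac12+\frac14)<0$. So the cone generated by these responses contains $-\mathbf 1$.

Add the matrices $Q'_i=\epsilon^2(\mathbf 1+e_i)(\mathbf 1+e_i)^\top$, each paired with any minimizer. They obey the same two bounds as $Q_i$, and their responses are positive multiples of $\mathbf 1+e_i$. The cone now contains $-\mathbf 1$ and every $e_i$, so it is $\mathbb R^m$. Proposition 3.3 completes the proof. $\square$

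### A.6 PROOF OF COROLLARY 4.2.1

Both traps have the form (11), and $b$ may be taken arbitrarily large.

(a) This was allowed for in A.3.

(b) Let $\mathcal L_\tau(w)=\kappa bF_\tau(w/b)$. Its MAML objective is $\kappa b\tilde F_\tau(w/b)$, where

$$\tilde F_\tau(x)=F_\tau\big(x-(\alpha\kappa/b)\nabla F_\tau(x)\big).$$

As $b\to\infty$, $\tilde F$ converges to $F$ uniformly together with its first two derivatives. Apply A.3 with $J_s=D\tilde F(w^s/b)$, which Lemma 3.2 permits. Each loss eventually increases by at least $\kappa b/2\ge H$.

(c) Let $x^s=w^s/b$, and let $\tilde x^s$ be $x^s$ with the accumulated noise removed. Then

$$\tilde x^{s+1}=\tilde x^s-(\kappa\beta_s/b)DF(x^s)^\top r^s.$$

Doob's maximal inequality gives $\Pr(\sup_s\|x^s-\tilde x^s\|>\zeta')\le V/(b\zeta')^2$. Choose $\zeta'$ so that moving a distance $\zeta'$ changes $DF$ by at most $\zeta$, and each $F_\tau$ by at most $1/2$. Outside this event, A.3 applies to $\tilde x^s$ with $J_s=DF(x^s)$. Now take $b$ large. $\square$

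### A.7 PROOF OF THEOREM 4.3

We choose $A$ so that a prescribed loop of parameters consists of strict local minimizers of (1). We then show that gradient steps track this loop.

**The loop.** Put $\nu(\theta)=\lambda(1-\mathbf 1^\top r(\theta))\mathbf 1$. There is a smooth $v_0(\theta)$ with

$$Dr^\top(v_0-\nu)=0,\qquad v_0^\top r>0.\tag{14}$$

In case (B), take $v_0=\nu$. In case (A), add to $\nu$ a multiple of the component of $r$ orthogonal to $\operatorname{range}Dr$, chosen so that $v_0^\top r=1$.

Since $\bigcap T_\theta=\{0\}$, there are points $\theta_i\in U$ and vectors $n_i\perp T_{\theta_i}$ such that $n_1,\dots,n_m$ form a basis. Take a smooth loop $\theta^*:\mathbb T\to U$ with $\theta^*(0)=\bar\theta$ that rests at each $\theta_i$ on an arc. Let $\psi_i\ge0$ be a nonzero smooth bump supported on that arc. Write $r^*=r(\theta^*)$, and define

$$v(y,\phi)=v_0(\theta^*(\phi))+\sum_i\psi_i(\phi)c_i(y)n_i.$$

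Choose the affine functions $c_i$ so that $\int_{\mathbb T}v/(\mathbf 1^\top r^*)\,d\phi=y$. This is possible because the $n_i$ form a basis. The vector $v$ still satisfies (14) at $\theta^*$. Let $q=v^\top r^*>0$, let $\Pi$ be the orthogonal projector onto $(r^*)^\perp$, and set

$$A=vv^\top/q+\Lambda\Pi,\qquad h=y^\top v/(\mathbf 1^\top r^*)-1/2.$$

For every $\Lambda>0$, we have $A\succ0$, $Ar^*=v$, and $\int h\,d\phi=\|y\|^2-1/2$. So Lemma 3.2 applies for some $K$.

**Local minimality.** Let $\Psi_z$ be (1) with $A(z)$ in place of $JJ^\top$. By (14), $\nabla\Psi_z(\theta^*)=0$. The Hessian at $\theta^*$, in a direction $u$, is

$$\Lambda\|\Pi Dr\,u\|^2+\Big[(v^\top Dr\,u)^2/q+\lambda(\mathbf 1^\top Dr\,u)^2+(v-\nu)^\top D^2r[u,u]\Big].$$

In case (A), $\Pi Dr$ is injective. In case (B), its null space is spanned by the vector $u(\theta)$ solving $Dr\,u=r$. Differentiating this identity along $u$ shows that $D^2r[u,u]\in\operatorname{range}Dr$. By (14), the bracket is then at least $q>0$ in this direction.

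In both cases, compactness of $B\times\mathbb T$ and of the unit sphere gives a $\Lambda$ for which the Hessian is uniformly positive definite. Fix this $\Lambda$. By continuity, there are $\rho,\mu,\bar\beta'>0$ such that, for all $z\in B\times\mathbb T$:

- the closed ball of radius $2\rho$ about $\theta^*(\phi)$ lies in $U$, and $\mu I\preceq\nabla^2\Psi_z\preceq I/\bar\beta'$ on it;
- inequality (4) holds for $r(\theta)/\mathbf 1^\top r(\theta)$ whenever $\|\theta-\theta^*(\phi)\|\le\rho$.

**Tracking.** Take $F$ from Lemma 3.2, let $G$ bound the Lipschitz constants of its components, and put $f(w)=bF(w/b)$. The points $w^s/b$ follow the recursion of the lemma with normalized weights and learning rates

$$\beta_s\mathbf 1^\top r(\theta^s)/b=O(\Gamma\beta'_s/b).$$

Let $d_s=\|\theta^s-\theta^*(\phi_s)\|$. If $\xi$ is small and $\|\theta^0-\bar\theta\|<\rho/2$, then $d_0\le\rho$. Suppose $d_0,\dots,d_s\le\rho$. Then (4) holds through step $s$. For large $b$, the lemma places $\theta^s$ within $d_s+O(\Gamma\beta'_s/b)\le2\rho$ of $\theta^*(\phi_{s+1})$. It also shows that the gradient used in (2) is $\nabla\Psi_{z_{s+1}}(\theta^s)+O(\xi)$. Hence

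$$d_{s+1}\le(1-\mu\beta'_s)\rho+C'\beta'_s(\Gamma/b+\xi),$$

where $C'$ is independent of $\xi,b$ and $\Gamma$. Choose $\xi$ small and then $b$ large. This gives $d_{s+1}\le\rho$, so (4) holds forever.

For small $\xi$, the gap is at least $\epsilon=\frac12\min_{B\times\mathbb T}\sigma(A)>0$. Increasing $b$ makes $f$ $L$-smooth and gives $b\ge H$. Since $\mathbf 1^\top r(\theta^s)$ is bounded away from zero, the last claim also follows from Lemma 3.2. $\square$

### A.8 PROOF OF PROPOSITION 5.1

(i) The linear map $X\mapsto(x_\tau^\top Xx_\tau)_\tau$ is injective on symmetric matrices. The set $R$ is the image of the compact set $\{\theta\theta^\top:\sum_\tau(\theta^\top x_\tau)^2=1\}$, which has more than one point. The midpoint of any two distinct matrices in this set has rank two. So $R$ contains no nontrivial segment, and is not star-shaped.

(ii) The network represents exactly the continuous piecewise-affine functions with at most $k$ pieces. Order the descriptors. Call a vector in $\mathbb R^m$ *block-affine* if it is an affine function of $x_\tau$ on each of at most $k$ consecutive blocks covering all tasks. These vectors form a finite union of subspaces, which is closed. Hence every point of $R$ is the entrywise square of a block-affine unit vector.

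Suppose $g_0^2\in\ker R$. Some block $I$ of $g_0$ has at least $3k^2$ descriptors. Let $\ell_0$ be its affine function. Choose a network $g_1$ with pieces $\ell_1,\dots,\ell_k$, each covering at least $3k$ descriptors of $I$. Give these pieces positive, strictly increasing slopes, and positive values at the breakpoints. Their roots are then distinct, so the $\ell_j$ with $j\ge1$ are pairwise linearly independent.

Star-shapedness and rescaling give $g_0^2+g_1^2=g_2^2$ for a block-affine $g_2$. For each $j$, some block $B_j$ of $g_2$ contains three descriptors of $I$ covered by $\ell_j$. The quadratic $\ell_0^2+\ell_j^2$ is therefore identically the square of an affine function. This forces $\ell_0$ and $\ell_j$ to be linearly dependent. Since $k\ge2$, we get $\ell_0=0$.

It follows that $g_2=\pm\ell_j$ on $B_j$. The blocks $B_1,\dots,B_k$ are thus distinct, and they are all the blocks of $g_2$, in order. So $B_1$ contains every descriptor to the left of $I$, and $B_k$ contains every descriptor to its right. At those descriptors $g_2^2=g_1^2$, so $g_0$ vanishes there too. Hence $g_0=0$, contradicting $\|g_0\|=1$. $\square$
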